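# Lottery Filters: Individual Privacy Budgets That Charge Realized Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual privacy filters, including the on-device filter of Cookie Monster, charge a record for the largest effect it could have in any dataset. We show that they can instead charge for its effect in the actual dataset. Our *lottery filter* is deterministic, online, and private for arbitrary attribution functions. It returns exact reports while the realized charges fit the budget, and afterwards its total squared bias is at most four times the overdraft. Its noise variance exceeds the nominal level by a factor $O(\kappa)$, where $\kappa$ measures how much a record's deletion changes the charges. This factor does not depend on the number of requests, the number of records, or the attribution window. It is an absolute constant for last-touch, first-touch, uniform and time-decay attribution, and for private two-way joins. We prove that linear dependence on $\kappa$ is optimal among filters with bounded sensitivity. We also give a centralized filter for adaptive sums over items with several owners.

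## 1 Introduction

Cookie Monster [1] supplies the privacy accounting of the emerging W3C Attribution standard [2]. A device divides its history into epochs, keeps a budget for each, and deducts from these budgets when it produces an attribution report. The savings come from individual differential privacy (IDP) [3, 4], under which an epoch that cannot affect a report pays nothing.

IDP has a basic restriction. A record's charge may depend on that record and on public outputs, but not on other records. This is harmless for sums over independently owned records. Attribution, however, makes epochs compete. Under last-touch attribution one epoch determines the report, yet every epoch with a relevant impression pays, because it would win in some other dataset. Cookie Monster meets this obstacle in its multi-epoch sensitivity analysis and falls back on global sensitivity. Recent work still excludes dataset-dependent charges, since deleting one record could change which others are retained [5, §5].

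This paper removes the restriction. Our first contribution is an individual filter whose charges may depend on the whole dataset (Theorem 1). Its privacy holds for arbitrary, untrusted attribution and charging functions. Its accuracy needs a stability condition only at the actual dataset. The main idea is to treat spent budgets as prices and to select each report by solving a game among subsets of the data. The game makes the price update nonexpansive, so a change in one budget cannot be amplified by the others.

Our second contribution is an efficient version for reports determined by $k$ records (Theorem 2). With budget $B$, its squared sensitivity over the device's entire lifetime is $4kB$. Our third is a lower bound of $(k-2)B/4$, even for filters that know all requests in advance (Theorem 4). Our final contribution covers centralized queries that sum many jointly owned items (Theorem 5).

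The guarantees are in zero-concentrated DP (zCDP) or approximate DP, whereas [1] uses pure DP. The results are theoretical, and we report no experiments.

## 2 Review of Individual Budgeting

### 2.1 Example Scenario

A user sees one ad for a coffee chain every day and makes one purchase every day. Epochs are days. At each purchase, the chain requests a one-hot vector naming the last campaign seen in a window of $w$ days. An aggregation service sums reports across devices and adds noise.

We measure charges in squared Euclidean norm, as is appropriate for zCDP. Moving a report between campaigns costs 2. Each epoch wins one report, so its total realized charge is 2. Its squared individual sensitivities, however, sum to $2w-1$ over the windows containing it. An IDP filter needs that much capacity to avoid bias. Theorem 2 answers the same workload exactly with squared sensitivity 8, for every $w$.

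### 2.2 Improvement Opportunity

The obvious repair is to skip exhausted epochs and charge only the winner. It is not private. Suppose each epoch can afford one report, and request $t$ credits the first available epoch among $t$ and $t+1$. With all epochs present, request $t$ credits epoch $t$. Without epoch 1, request 1 exhausts epoch 2, request 2 exhausts epoch 3, and every later report changes.

A filter with realized charges must therefore control how perturbations travel through its budgets, over unbounded time.

## 3 Lottery Filter Overview

### 3.1 Algorithm

The device stores one private *price* $s_i\in[0,\Lambda]$ per epoch, initially zero. It handles a request in four steps.

**Step 1.** Form a set $\Omega_D$ of *options* from its data $D$. An option $\omega$ has a report $a_\omega$ and a nonnegative *bill* $b_\omega$, indexed by epochs. For last-touch attribution, an option credits one epoch or none.

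**Step 2.** Assign a payoff $P(\omega,\omega')$ to each ordered pair of options. The payoffs favor the truthful option.

**Step 3.** Find a probability distribution $\pi$ on options, or *lottery*, that is an equilibrium at the updated prices $s^+=\min(s+b_\pi,\Lambda)$. Here $a_\pi$, $b_\pi$ and $P(\cdot,\pi)$ denote expectations, and the minimum is coordinatewise. A lottery is an *equilibrium at prices $p$* if

$$
P(\omega,\pi)-\langle p,b_\omega\rangle\le P(\pi,\pi)-\langle p,b_\pi\rangle
\qquad\text{for all }\omega\in\Omega_D. \tag{1}
$$

**Step 4.** Send the mean report $a_\pi$ and store $s^+$. Nothing is sampled.

Appendix B specifies the options and payoffs.

### 3.2 Execution Example

Suppose one epoch repeatedly determines a report of value 1, and $B$ is an integer. In the game of Theorem 2, a lottery with weight $x$ on that epoch gives it net payoff $3B(1-x)-s^+$. The null option earns $-Bx$. The first $B$ reports are therefore exactly 1. Afterwards the payoffs balance at $x=(3B-s)/(2B+1)$, so the reports fade geometrically.

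## 4 Formal Modeling and Analysis

### 4.1 Formal System Model

**Data.** A device's dataset $D$ is a finite set of records, at most one per epoch. We index records by their epochs. As in Case 1 of [1, Thm. 1], events already known to the querier enter only through its choice of requests. Unmarked norms are Euclidean. We write $b[R]=\sum_{i\in R}b_i$, and $(\cdot)_+$ is the coordinatewise positive part.

**Requests.** A request assigns to every dataset $S$ a report $A(S)\in\mathbb R^d$ and a charge vector $c(S)\ge0$ supported on $S$. Clipping enforces a public bound $M$ on $\|A(S)\|$ and $\|c(S)\|_1$. A request involves only the epochs in a public window, which we omit from the notation.

**Load and overdraft.** After $t$ requests, these are

$$
\ell_t(D)=\sum_{\tau\le t}c_\tau(D),\qquad
\operatorname{over}_t(D)=\sum_i(\ell_{t,i}(D)-B)_+ .
$$

Both describe the workload and are independent of the filter. We write $y_t(D)$ for the filter's $t$-th report.

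**Stable charges.** A request is *$\kappa$-stable at $D$* if, for every $T\subseteq D$, with $\xi=c(D)[D\setminus T]$,

$$
\|A(D)-A(T)\|^2\le\xi, \tag{2}
$$

$$
\|(c(D)-c(T))_+\|_1\le\kappa\xi,\qquad
\|(c(T)-c(D))_+\|_1\le\kappa\xi. \tag{3}
$$

Condition (2) says that each group of records pays for its actual effect on the report. Condition (3) says that it also pays, up to a factor $\kappa$, for its effect on the charges.

**Witnesses.** A *$k$-witness request* has a map $W(S)\subseteq S$, with $|W(S)|\le k$, such that

$$
W(S)\subseteq T\subseteq S\quad\Longrightarrow\quad W(T)=W(S)\ \text{ and }\ A(T)=A(S).
$$

It charges $c(S)=v^2\mathbf 1_{W(S)}$, where $v>0$ is a public bound on the diameter of the range of $A$. Such a request is $k$-stable everywhere: a deletion either changes nothing or has $\xi\ge v^2$.

### 4.2 Guarantees

Proofs are in Appendices A and B.

**Theorem 1 (Realized-influence filter).** *For every $B>0$ and $\kappa\ge1$, there is a deterministic online filter with the following properties.*

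1. ***Sensitivity.** For arbitrary requests and all $R\subseteq D$,*
$$\sum_t\|y_t(D)-y_t(D\setminus R)\|^2\le 8\kappa B\,|R|.$$
2. ***Bias.** If the first $t$ requests are $\kappa$-stable at $D$, then*
$$\sum_{\tau\le t}\|y_\tau(D)-A_\tau(D)\|^2\le4\operatorname{over}_t(D).$$
3. ***Local exactness.** Suppose a request is $\kappa$-stable at $D$, and $s_i+c_i(D)\le B$ whenever $c_i(D)>0$. Then the filter reports $A(D)$ and adds exactly $c(D)$ to its prices.*

Intuitively, exhausted epochs do not stop the device, and their overdraft is not amplified. The filter also competes with every choice of epochs to discard in hindsight. If the requests are stable at $D\setminus R$ and cause no overdraft there, parts 1 and 2 give

$$\sum_t\|y_t(D)-A_t(D\setminus R)\|^2\le8\kappa B|R|.$$

The general filter examines all subsets of the window. Witnesses avoid this cost.

**Theorem 2 (Efficient filter).** *For $k$-witness requests, the conclusions of Theorem 1 hold with squared sensitivity $4kB|R|$ and squared bias $2\operatorname{over}_t(D)$. A request with a window of $w$ epochs requires at most one convex quadratic program, over at most $(w+1)^k$ options.*

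**Theorem 3 (End-to-end privacy).** *Let $\Gamma=8\kappa B$ for Theorem 1, or $\Gamma=4kB$ for Theorem 2. Suppose each report is used at most once, and each query contains at most $r$ reports from any device. Suppose the aggregator adds independent Gaussian noise of standard deviation $\sigma$, or Laplace noise of scale $\sigma$, to each coordinate. Then the adaptive interaction is $r\Gamma/(2\sigma^2)$-zCDP for every device-epoch.*

A device can enforce $r=1$ by binding each report to a query identifier and answering each identifier once.

### 4.3 Instantiations

**Paying for credit.** Let $A(S)=u\sum_i p_i(S)h_i$. Here $u$ is a public conversion value, $h_i$ is a probability vector determined by epoch $i$, and the credits $p_i(S)\ge0$ sum to at most 1. Assume deletion neither lowers a remaining epoch's credit nor raises the total credit. Last-touch, first-touch, uniform and time-decay attribution all qualify.

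Then $c(S)=2u^2p(S)$ is 1-stable. Indeed, if the deleted epochs held credit $q\le1$, the others gain at most $q$, which gives (3). The report changes by the difference of two nonnegative vectors, each of $\ell_1$ norm at most $uq$. Its squared change is at most $2u^2q^2\le2u^2q$, which gives (2). Thus a conversion is paid for once, in proportion to credit.

**Paying for what a program finds.** Let a deterministic program probe epochs for events matching predicates of its choice. Let $W(S)$ be the epochs in which some probe succeeds. Deleting other epochs leaves the execution unchanged. Theorem 2 therefore covers every program that finds events in at most $k$ epochs, however many it searches.

**Private joins.** Suppose both impressions and conversions are hidden, and the device reports on a public schedule. Reporting the first matching pair, in a fixed order on pairs, is a 2-witness request. Unmatched impressions cost nothing.

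### 4.4 Optimality

**Theorem 4 (Lower bound).** *Fix $k\ge3$, $B>0$ and any nondecreasing $F:[0,\infty)\to[0,\infty)$. There is a finite sequence of $k$-witness requests with the following property. If functions $y_t$ satisfy*

$$\sum_{\tau\le t}\|y_\tau(D)-A_\tau(D)\|^2\le F(\operatorname{over}_t(D))\qquad\text{for all }t,D,$$

*then for some $D$ and $i\in D$,*

$$\sum_t\|y_t(D)-y_t(D\setminus\{i\})\|^2>(k-2)B/4 .$$

The proof is in Appendix C. Hence the optimal squared sensitivity is $\Theta(\kappa B)$, even if one accepts arbitrarily weaker dependence on the overdraft. In particular, condition (2) alone permits no bounded overhead. The theorem concerns sensitivity and does not exclude mechanisms whose privacy has another source.

### 4.5 Off-device Budgeting

A centralized query may sum many interacting items, making the factor $r$ in Theorem 3 too large. A curator can avoid it by feeding its own noise back into the prices.

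Let a query consist of finitely many items $e$, each with a value $h_e\in\mathbb R^d$ and between 1 and $k$ owners. We write $i\in e$ for ownership. Deleting a record deletes its items and leaves the others unchanged. Define

$$
m_i=\sum_{e\ni i}\|h_e\|,\qquad c_i=\sum_{e\ni i}\|h_e\|\sum_{j\in e}m_j .
$$

With single owners, $c_i=m_i^2$. With disjoint items, $c_i\le km_i^2$. Loads are the running sums of these charges. No degree bound is assumed.

**Theorem 5 (Centralized filter).** *Let $B>0$ and $0<\epsilon,\delta<1$. There is an $(\epsilon,\delta)$-DP mechanism that answers any finite number of adaptive queries in the form*

$$\sum_e x_eh_e+\mathcal N(0,\sigma^2I),\qquad x_e\in[0,1],\qquad
\sigma=O\!\left(\frac{k\sqrt B\,\log^{3/2}(3/\delta)}{\epsilon^2}\right).$$

*Over the whole run, each record belongs to an exceptional set with probability at most $\delta$. We have $x_e=1$ whenever every owner of $e$ is outside that set and has load at most $B$, including the current query.*

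The proof is in Appendix D. The mechanism is defined in continuous time, and its weights may depend on its noise. We do not claim that its dependence on $\epsilon$ or $k$ is optimal.

## 5 Related Work

**Individual filters.** Personalized budgets originate with Ebadi, Sands and Schneider [3]. Feldman and Zrnic [4] developed Rényi filters, whose composition argument we use. Cookie Monster [1] moved individual budgets onto devices, and Big Bird [2] enforces them across queriers. Individual target charging [5, 6] lets charges depend on released outcomes. In these works, given the public transcript, a record's charge does not depend on the other records. Per-instance DP [7] measures dataset-dependent loss but does not itself enforce a budget.

**Interacting records.** Cohen et al. [8] control a domino effect like that of §2.2 with noisy slice sizes, when each record is used once. Lipschitz extensions [9] and black-box privacy wrappers [10] combine unconditional privacy with accuracy on favorable inputs. Jain, Smith and Wagaman [11] obtain this for graph streams by privately testing a safety condition and halting when it fails. Aden-Ali et al. [12] construct node-stable projections, and answer a bounded number of adaptive edge queries after pruning once. To our knowledge, Theorem 1 is the first nonhalting filter for general dataset-dependent charges whose overhead is independent of dataset size and horizon.

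**Techniques.** Our games adapt maximal lotteries from voting theory [13]. Budget prices come from online primal-dual algorithms [14]. Lemma 2 is the standard proximal-point estimate for monotone operators [15]. Nonexpansive updates also underlie privacy amplification by iteration [16]. The new step is to construct games in which deleting a record amounts to raising its price, while the true answer remains an equilibrium at all affordable prices.

## 6 Conclusion

Individual budgets need not charge for effects that a record has only in other datasets. Under zCDP, realized charges cost a factor $\Theta(\kappa)$ in squared sensitivity, which is constant for the usual attribution rules. Efficient implementations for all stable requests, and optimal noise for the centralized filter, remain open.

## A Analysis of the Price Update

Fix $\lambda>0$ and $\Lambda\ge B$. For each request, the option sets $\Omega_D$ are nonempty compact metric spaces that grow with $D$. Bills of options in $\Omega_D$ are supported on $D$. Reports, bills and payoffs are continuous and depend only on the options involved. We use three properties.

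**(G1) Curvature.** $P(\omega,\omega')+P(\omega',\omega)=\lambda\|a_\omega-a_{\omega'}\|^2$.

**(G2) Replacement.** For all $R\subseteq D$ and $\omega\in\Omega_D$, there is $\tilde\omega\in\Omega_{D\setminus R}$ with $b_{\tilde\omega}\le b_\omega$ and

$$P(\omega,\omega')\le P(\tilde\omega,\omega')+\Lambda\, b_\omega[R]\qquad\text{for all }\omega'\in\Omega_{D\setminus R}.$$

**(G3) Truthfulness at $D$.** Some $\omega^*\in\Omega_D$ has report $A(D)$, bill $c(D)$, and

$$P(\omega,\omega^*)+B\|(c(D)-b_\omega)_+\|_1\le0\qquad\text{for all }\omega\in\Omega_D.$$

**Existence.** Map each lottery $\pi$ to the set of lotteries maximizing $P(\cdot,\pi)-\langle\min(s+b_\pi,\Lambda),b_{(\cdot)}\rangle$. The lotteries form a weakly compact convex set. This correspondence has nonempty convex values and a closed graph, so it has a fixed point by the Kakutani–Fan–Glicksberg theorem [17]. A fixed point solves Step 3.

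**Lemma 1 (Monotonicity).** *Under (G1), if $\pi,\pi'$ are equilibria in $\Omega_D$ at prices $s,s'$, then*

$$\lambda\|a_\pi-a_{\pi'}\|^2\le\langle s-s',\,b_{\pi'}-b_\pi\rangle .$$

*Proof.* Average (1) for each lottery over the other, and add. This gives

$$P(\pi',\pi)+P(\pi,\pi')-P(\pi,\pi)-P(\pi',\pi')\le\langle s-s',b_{\pi'}-b_\pi\rangle.$$

Let $V=\mathbb E_\pi\|a_\omega-a_\pi\|^2$, and define $V'$ likewise. By (G1), the first two terms sum to $\lambda(V+V'+\|a_\pi-a_{\pi'}\|^2)$. Also $P(\pi,\pi)=\lambda V$ and $P(\pi',\pi')=\lambda V'$. ∎

**Lemma 2 (Comparing two runs).** *Let $\Lambda'\le\Lambda$. Suppose $\pi_t,\pi'_t$ are equilibria of the $t$-th game on $D$ at the respective prices*

$$s_t=\min(s_{t-1}+b_{\pi_t},\Lambda),\qquad s'_t=\min(s'_{t-1}+b_{\pi'_t},\Lambda').$$

*Put $z_t=s_t-s'_t$, and let $n_t,n'_t\ge0$ be the vectors cut off by the two minima. Then*

$$\tfrac12\|z_T\|^2+\lambda\sum_{t\le T}\|a_{\pi_t}-a_{\pi'_t}\|^2\le\tfrac12\|z_0\|^2+(\Lambda-\Lambda')\sum_{t\le T}\|n'_t\|_1 .$$

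*Proof.* We have $b_{\pi'_t}-b_{\pi_t}=z_{t-1}-z_t+n'_t-n_t$. Where $n_{t,i}>0$, we have $z_{t,i}\ge0$. Where $n'_{t,i}>0$, we have $z_{t,i}\le\Lambda-\Lambda'$. Lemma 1 gives

$$\lambda\|a_{\pi_t}-a_{\pi'_t}\|^2\le\langle z_t,z_{t-1}-z_t\rangle+(\Lambda-\Lambda')\|n'_t\|_1 .$$

The inner product is at most $\frac12(\|z_{t-1}\|^2-\|z_t\|^2)$. Sum over $t$. ∎

Taking $z_0=0$ and $\Lambda'=\Lambda$ shows that reports and prices do not depend on which solution Step 3 selects.

**Lemma 3 (Sensitivity and bias).** *Under (G1) and (G2), deleting $R$ changes the report sequence by at most $\Lambda^2|R|/(2\lambda)$ in squared norm. A request satisfying (G3) at $D$ is locally exact. If the first $t$ requests satisfy (G3) at $D$, their squared bias is at most $(\Lambda/\lambda)\operatorname{over}_t(D)$.*

*Proof.* Let $\pi'_t,s'_t$ be the run on $D\setminus R$, and extend its prices by $\Lambda$ on $R$. For $\omega\in\Omega_D$, (G2) and nonnegativity of prices give

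$$P(\omega,\pi'_t)-\langle s'_t,b_\omega\rangle\le P(\tilde\omega,\pi'_t)-\langle s'_t,b_{\tilde\omega}\rangle .$$

Hence $\pi'_t$ is also an equilibrium in $\Omega_D$. The run without $R$ is thus a run on $D$ started from $\Lambda\mathbf 1_R$. Apply Lemma 2 with $\Lambda'=\Lambda$.

Next, let $p\ge0$ satisfy $p_i\le B$ wherever $c_i(D)>0$. Then

$$\langle p,c(D)-b_\omega\rangle\le B\|(c(D)-b_\omega)_+\|_1.$$

Since $P(\omega^*,\omega^*)=0$, (G3) makes the point mass at $\omega^*$ an equilibrium at $p$. Uniqueness now gives local exactness.

Finally, apply Lemma 2 with these point masses as $\pi'_t$, with $\Lambda'=B$, and with $s'_t=\min(\ell_t(D),B)$. Here $z_0=0$, and the total amount cut off is the overdraft. ∎

## B Proofs of the Guarantees (§4.2)

### B.1 General Requests (Theorem 1)

Set $\lambda=\kappa B$ and $\Lambda=4\lambda$. An option in $\Omega_D$ is a tuple $(S,a,b,\zeta)$. Here $S\subseteq D$, $\|a\|\le M$, the bill $b\ge0$ is supported on $S$, $\zeta\ge0$, and $\|b\|_1+\zeta\le M$. We require, for every $T\subseteq S$,

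$$
\|a-A(T)\|^2\le b[S\setminus T]+\zeta,\qquad
\|(c(T)-b)_+\|_1\le\kappa\,(b[S\setminus T]+\zeta). \tag{4}
$$

The slack $\zeta$ stands for a bill sent to absent records. These sets are compact, grow with $D$, and contain $(\emptyset,A(\emptyset),0,0)$. Define

$$
P(\omega,\omega')=\lambda\Big(\tfrac12\|a-a'\|^2+2b[S\setminus S']-2b'[S'\setminus S]-2\zeta+2\zeta'\Big).
$$

All terms but the first are antisymmetric, so (G1) holds.

For (G2), take $\tilde\omega=(S\setminus R,\ a,\ b|_{S\setminus R},\ \zeta+b[R])$. For $T\subseteq S\setminus R$, both sides of each inequality in (4) are unchanged, because $c(T)$ is supported on $T$. So $\tilde\omega$ is an option. If $S'\cap R=\emptyset$, the replacement lowers $b[S\setminus S']$ by $b[R]$, raises $\zeta$ by $b[R]$, and changes no other term of $P$. The payoff falls by exactly $\Lambda b[R]$. Neither (G1) nor (G2) uses stability.

Now assume stability at $D$. By (2) and (3), $\omega^*=(D,A(D),c(D),0)$ is an option. For any option $\omega$, put $\xi=\zeta+c(D)[D\setminus S]$. Apply (2), (3) and (4) with $T=S$. The triangle inequality yields

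$$\|a-A(D)\|^2\le2\xi,\qquad \|(c(D)-b)_+\|_1\le\kappa\xi .$$

Therefore $P(\omega,\omega^*)=\lambda(\frac12\|a-A(D)\|^2-2\xi)\le-\kappa B\xi$, which proves (G3). Lemma 3 gives the constants $8\kappa B$ and 4. ∎

### B.2 Witness Requests (Theorem 2)

Set $\lambda=2kB$ and $\Lambda=4kB$. The options are the sets $U\subseteq D$ with $W(U)=U$, with $a_U=A(U)$ and $b_U=v^2\mathbf 1_U$. They include $\emptyset$ and $W(D)$. Say that $U$ *beats* $U'\ne U$ if $W(U\cup U')=U$. Define

$$
P(U,U')=\begin{cases}
kBv^2+\lambda\|a_U-a_{U'}\|^2&\text{if $U$ beats $U'$},\\
-kBv^2&\text{if $U'$ beats $U$},\\
\frac\lambda2\|a_U-a_{U'}\|^2&\text{otherwise.}
\end{cases}
$$

Property (G1) is immediate. All payoffs lie in an interval of length $\Lambda v^2$. Thus (G2) holds by replacing $U$ with $\emptyset$ when it meets $R$, and keeping it otherwise. Since $W(D)\subseteq W(D)\cup U\subseteq D$, the option $W(D)$ beats every other option $U$. Its bill has total $\le kv^2$, which proves (G3). Lemma 3 gives the constants $4kB$ and 2.

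To compute the lottery, minimize over $\pi$ and a scalar $u$

$$u-P(\pi,\pi)+\langle s+b_\pi,b_\pi\rangle
\quad\text{subject to}\quad
u\ge P(U,\pi)-\langle s+b_\pi,b_U\rangle\ \text{ for all }U.$$

This is a convex quadratic program, because $P(\pi,\pi)=\lambda(\mathbb E_\pi\|a_U\|^2-\|a_\pi\|^2)$. Its objective is nonnegative. It can vanish exactly when $\pi$ solves Step 3 without the cap, and the fixed-point argument supplies such a solution.

That solution respects the cap. If $s_i+b_{\pi,i}>\Lambda$, every option containing $i$ earns strictly less than $\emptyset$. An equilibrium gives such options no weight, so $b_{\pi,i}=0$. This contradicts $s_i\le\Lambda$. ∎

### B.3 Privacy (Theorem 3)

Fix the querier's coins, and compare the worlds with and without one device-epoch. Along a common transcript, both worlds receive the same requests. Let $u_q$ be the difference between their sums at query $q$. It is determined by the earlier transcript. The sensitivity bound and Cauchy–Schwarz give $\sum_q\|u_q\|^2\le r\Gamma$ on every transcript.

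The conditional answer densities $f_q,f'_q$ have order-$\alpha$ Rényi divergence at most $\alpha\|u_q\|^2/(2\sigma^2)$. For Laplace noise, this follows coordinatewise because $\epsilon$-DP implies $\epsilon^2/2$-zCDP [18]. As in [4], the running product

$$\prod_q (f_q/f'_q)^\alpha\exp\!\big(-\alpha(\alpha-1)\|u_q\|^2/(2\sigma^2)\big)$$

is a supermartingale in the primed world. Hence the transcript divergence is at most $\alpha r\Gamma/(2\sigma^2)$, for all $\alpha>1$ and in both directions. This is the definition of the claimed zCDP guarantee. ∎

## C Proof of the Lower Bound (§4.4)

Rescale so that $B=1$. Put $C=(k-2)/4$ and $L=\lfloor(k-1)/2\rfloor$. Suppose the squared sensitivity is at most $C$.

**Requests.** Use epochs $[N]$. A *potential edge* is a $k$-subset of $[N]$ together with a level in $[L]$. A record holds one bit for each potential edge containing its epoch. There is one request per potential edge, issued in order of level. It returns 1 if all $k$ records are present and their bits for that edge have odd parity, and returns 0 otherwise. Its witness is those $k$ records in the first case and $\emptyset$ in the second, and $v=1$. A dataset thus encodes a hypergraph with levels, and loads are degrees.

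**Symmetrization.** For a hypergraph $H$, average the filter's output over uniformly random encodings of $H$. Deleting a record from such an encoding gives a uniformly random encoding of the hypergraph with that vertex deleted. This holds because any $k-1$ bits of an edge are uniform. Also average over permutations of $[N]$, relabeling the outputs accordingly. By convexity, the resulting map $G$ keeps the sensitivity bound and the bias bound at the end of each level. It commutes with relabeling.

**The hard dataset.** Let $H_{L+1}$ be a single vertex, called its root. To form $H_j$, take $k$ disjoint copies of $H_{j+1}$ and join one root from each by a *top edge* of level $j$. These $k$ vertices are the roots of $H_j$. By induction, automorphisms act transitively on the roots.

Let $H$ be the disjoint union of $n_j$ copies of $H_j$, for $j\in[L]$. Choose $n_1,\dots,n_L,N$ in this order, each sufficiently large given its predecessors. Below, $o(1)$ denotes an error that these choices make arbitrarily small, uniformly over filters satisfying our assumptions.

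By symmetry, $G(H)$ assigns the same automorphism-invariant vector $g_j$ to the edges of every component $H_j$. Let $g_{L+1}$ be the empty vector. We need three facts.

(a) *The top edge has value $1+o(1)$ in $g_j$.* Through level $j$, only components $H_1,\dots,H_{j-1}$ contribute overdraft. The bias bound is therefore independent of $n_j$, while the top edge's error is repeated $n_j$ times.

(b) *After one vertex is deleted from $H$, every component isomorphic to $H_j$ receives $g_j+o(1)$.* All such components receive a common vector $g'_j$. At least $n_j-1$ of them were components before the deletion, so $(n_j-1)\|g_j-g'_j\|^2\le C$.

(c) *After that deletion, each deleted edge receives $o(1)$.* Replacing the deleted vertex in the edge by any unused epoch gives a request with the same output and true answer 0. The number of these requests grows with $N$, while the bias bound does not.

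**Comparing branches.** Fix a root $u$ of a component $H_1$. It is a root of nested copies $H_1\supset H_2\supset\dots\supset H_L$. Let *branch $l$* consist of the top edge of this $H_l$ and its $k-1$ copies of $H_{l+1}$ that avoid $u$. The edges of the nested $H_j$ are partitioned into branches $j,\dots,L$. For $j\le l$, define

$$\xi_{j,l}=g_j|_{\text{branch }l}-(0,g_{l+1},\dots,g_{l+1}).$$

Deleting $u$ removes each branch's top edge and turns its $k-1$ copies into components. By (b), (c) and the sensitivity bound,

$$\sum_l\|\xi_{1,l}\|^2\le C+o(1).$$

Let $\theta_j$ be the distance between $g_{j+1}$ and the restriction of $g_j$ to one of its $k$ copies of $H_{j+1}$. By symmetry, the choice of copy is irrelevant. The copy containing $u$ gives the first identity below. The other copies, together with (a), give the second:

$$\sum_{l>j}\|\xi_{j,l}-\xi_{j+1,l}\|^2=\theta_j^2,\qquad
\|\xi_{j,j}\|^2=1+(k-1)\theta_j^2+o(1).$$

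Write $\xi_{l,l}=\xi_{1,l}+\sum_{j<l}(\xi_{j+1,l}-\xi_{j,l})$, and put $X=\sum_j\theta_j^2$. The triangle inequality in the direct sum of the branches gives, for some $C'=C+o(1)$,

$$\sqrt{L+(k-1)X}\le\sqrt{C'}+\sum_j\theta_j\le\sqrt{C'}+\sqrt{LX}.$$

By Cauchy–Schwarz, the square of the right side is at most

$$\Big(\frac{C'}L+\frac L{k-1}\Big)\big(L+(k-1)X\big).$$

Therefore

$$C'\ge\frac{L(k-1-L)}{k-1}\ge\frac{k(k-2)}{4(k-1)}=\frac k{k-1}\,C .$$

This is a contradiction once the errors are small enough. ∎

## D Proof for Off-device Budgeting (§4.5)

**Mechanism.** Set

$$p=\ln\frac3\delta,\quad \nu=\frac1{160k\sqrt{pB}},\quad \sigma=\frac{144p}{\epsilon^2\nu},\quad \eta=\frac\nu\sigma,\quad \alpha=220p\nu^2 .$$

Then $p\ge1$ and $\eta\le\nu^2$. Let $\phi(x)=(3-x)_+^2$. Let $\gamma$ be a nonincreasing $C^1$ function that equals 1 for $x\le1$ and 0 for $x\ge2$, with $|\gamma'|\le2$ and with $\gamma'$ 4-Lipschitz. Two quadratic pieces suffice.

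For a vector $s$ indexed by records, write $s_e=\sum_{i\in e}s_i$. For the current query, define

$$g(s)=\sum_e\gamma(s_e)h_e,\qquad
\Phi(s)=\frac12\sum_i\Big(\sum_{e\ni i}\|h_e\|\phi(s_e)\Big)^2 .$$

Let $J$ be the Jacobian of $g$. Prices start at zero. Each query runs the following system for one unit of time:

$$dY=g(s)\,d\tau+\sigma\,dW,\qquad
ds=-\alpha\nabla\Phi(s)\,d\tau+\nu J(s)^{\mathsf T}dW+dK .$$

Here $W$ is standard Brownian motion, and $K$ reflects each price at zero. For each query the coefficients are bounded and Lipschitz on the orthant, so there is a unique strong solution [19]. The answer is the increment of $Y$. It has the stated form with $x_e=\int\gamma(s_e)\,d\tau$.

**Accuracy.** Fix $i$, and stop before the first query that would take its load above $B$. Since $\phi\le9$ and $-6\le\phi'\le0$ on $[0,\infty)$, we have $0\le-\partial_i\Phi\le54c_i$. The total drift of $s_i$ is at most $54\alpha B\le1/(2k)$.

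Since $m_i^2\le c_i$, the martingale part of $s_i$ has quadratic variation at most $4\nu^2B$. Call $i$ exceptional if this martingale reaches $1/(4k)$ in absolute value. The exponential martingale inequality bounds the probability by $2e^{-200p}\le\delta$.

A reflected coordinate is at most its total drift plus twice the maximal absolute value of its martingale part. So a nonexceptional record has $s_i\le1/k$. If this holds for all owners of $e$, then $x_e=1$.

**A curvature bound.** For $s,s'\ge0$, put

$$z=s-s',\qquad s^\theta=s'+\theta z,\qquad Q=\langle\nabla\Phi(s)-\nabla\Phi(s'),z\rangle.$$

Let $E_i$ be the items owned by $i$ with $s^\theta_e\le2$. On these items, $\phi\ge1$ and $\phi''=2$. On the others, $\gamma''=0$. For almost every $\theta\in[0,1]$,

$$
\partial_\theta^2\Phi(s^\theta)
\ge2\sum_i\Big(\sum_{e\in E_i}\|h_e\|\Big)\Big(\sum_{e\in E_i}\|h_e\|z_e^2\Big)
\ge2\sum_i\Big(\sum_{e\in E_i}\|h_e\||z_e|\Big)^2
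\ge\tfrac18\|\partial_\theta J(s^\theta)\|_F^2 .
$$

The left side integrates to $Q$. With $\Delta=g(s)-g(s')$, it follows that

$$\|J(s^\theta)-J(s')\|_F^2\le8Q,\qquad \|\Delta-J(s')z\|^2\le8Q\|z\|^2. \tag{5}$$

**Privacy.** Deleting a record is equivalent to starting its price at 3. Its items then contribute nothing to $g$, $J$ or $\nabla\Phi$, and its price stays at 3. Neighboring datasets thus run the same system from states at distance 3.

Let $s$ be either run. Drive the other run $s'$ with the same path $Y$, by replacing $dW$ with

$$\big(dY-g(s')\,d\tau\big)/\sigma=dW+\Delta\,d\tau/\sigma.$$

Both runs are functions of $Y$ and see the same queries. By Girsanov's theorem, applied query by query, the log-likelihood ratio of the entire path $Y$ is

$$\mathcal L=\sigma^{-1}\!\int\langle\Delta,dW\rangle+\frac V2,\qquad V=\sigma^{-2}\!\int\|\Delta\|^2d\tau .$$

The price difference satisfies

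$$dz=-\alpha(\nabla\Phi(s)-\nabla\Phi(s'))\,d\tau-\eta J(s')^{\mathsf T}\Delta\,d\tau+\nu(J(s)-J(s'))^{\mathsf T}dW+dK-dK'.$$

Consider $Z=\|z\|^2+\eta\int\|\Delta\|^2d\tau$, which starts at 9. Reflection cannot increase it. Moreover,

$$-2\langle J(s')z,\Delta\rangle\le-\|\Delta\|^2+\|\Delta-J(s')z\|^2.$$

By Itô's formula and (5), the drift of $Z$ is at most $Q(-2\alpha+8\eta\|z\|^2+8\nu^2)$. Its quadratic variation grows at rate at most $32\nu^2Q\|z\|^2$. While $Z\le18$, the drift plus $p/2$ times this rate is at most

$$Q\nu^2(-440p+144+8+288p)\le0.$$

Thus $e^{pZ}$, stopped when $Z$ reaches 18, is a supermartingale. That level is reached with probability at most $e^{-9p}$.

If it is not reached, then $V\le18/(\eta\sigma^2)=\epsilon^2/(8p)$. On this event, $\mathcal L>\epsilon$ requires the martingale term of $\mathcal L$ to exceed $\epsilon/2$. By the exponential martingale inequality, this has probability at most $e^{-p}$. Hence $\Pr[\mathcal L>\epsilon]\le2e^{-p}\le\delta$ in both directions, which proves $(\epsilon,\delta)$-DP. ∎
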